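# Deterministically Finding Significant Fourier Coefficients via Division by Small Primes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Fourier coefficient of $f\colon\mathbb Z_N\to\mathbb C$ is $\tau$-significant if it carries at least a $\tau$-fraction of the energy of $f$. Akavia proved that when $L_1(\widehat f)\le t\|f\|_2$, all such coefficients can be found deterministically in time polynomial in $\log N$, $1/\tau$ and $t$. With high probability, this remains possible under independent noise of expected magnitude at most $\tau\|f\|_2/3$. We give a short, self-contained proof of this theorem for every $N$. It rests on two facts:

1. Averaging along a short progression whose step is the inverse modulo $N$ of a suitable small prime isolates any given frequency.
2. An isolated frequency can be read from $O(\log N)$ phases by a telescoping sum.

The proof needs no Bohr sets, discrepancy bounds, energy estimates or search tree.

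## 1 Introduction

A significant Fourier transform (SFT) algorithm locates the few large Fourier coefficients of a function while reading only a small part of it. Randomized SFT algorithms go back to Goldreich and Levin [GL89], and were developed for cyclic groups in [Man95, GGI⁺02, AGS03].

A deterministic algorithm needs a promise on its input. Kushilevitz and Mansour [KM93] showed that, on the Boolean cube, a bound on $L_1(\widehat f)=\sum_\alpha|\widehat f(\alpha)|$ is enough. Akavia [Aka10, Aka14] proved the same for $\mathbb Z_N$, and also allowed random noise. This paper gives a simpler proof of her theorem.

### 1.1 Main Result: A Short Proof of the Deterministic and Robust SFT Theorem

A frequency $\alpha$ is *$\tau$-significant* if $|\widehat f(\alpha)|^2\ge\tau\|f\|_2^2$. An *$\varepsilon$-random noise* is a random function $\eta\colon\mathbb Z_N\to\mathbb C$ with independent values and $\mathbb E|\eta(x)|\le\varepsilon$ for every $x$. It need not be bounded or have mean zero.

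**Theorem 1** *There is a deterministic algorithm that takes $N\ge2$, $\tau\in(0,1]$, $t\ge1$ and an oracle, and outputs at most $\lceil 40/\tau\rceil$ pairs $(\alpha,v(\alpha))$. For every nonzero $f\colon\mathbb Z_N\to\mathbb C$ with $L_1(\widehat f)\le t\|f\|_2$:*

- *If the oracle is $f$, then every $\tau$-significant frequency is listed, and each listed value satisfies $|v(\alpha)-\widehat f(\alpha)|\le\tau\|f\|_2/50$.*
- *If the oracle is $f+\eta$ for a $(\tau\|f\|_2/3)$-random noise $\eta$, then with probability $1-O(N^{-1/10})$ every $\tau$-significant frequency of $f$ is listed, and each listed value satisfies $|v(\alpha)-\widehat f(\alpha)|\le\rho\|f\|_2/2$. Here $\rho=\tau$ if $\tau\ge N^{-1/5}$, and $\rho=\sqrt\tau$ otherwise.*

*The algorithm is non-adaptive, is not given $\|f\|_2$, and uses $\mathrm{poly}(\log N,1/\tau,t)$ queries and time.*

**Remarks.** (i) Theorem 1 of [Aka10] is the case $\|f\|_2=1$, the normalization adopted in Sect. 5.1 of that paper. Its hypotheses imply ours whenever $\|f\|_2\ge1$. Some normalization is necessary (see Sect. 6).

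(ii) That theorem does not specify the accuracy of the values, but Theorem 14 of [Aka10] quotes $O(\tau)$. We obtain this accuracy except when there is noise and $\tau<N^{-1/5}$. Sect. 6 shows that an exception for very small $\tau$ is unavoidable in this noise model.

### 1.2 The Tool: Progressions that Isolate Frequencies

#### 1.2.1 Definitions

Write $e(r)=e^{2\pi ir}$. For integers $N,M\ge2$, let:

- $n=\lceil\log_2N\rceil$ and $m=2nM$;
- $P$ be the set of the first $m$ primes not dividing $N$, and $\bar p$ the inverse of $p\in P$ modulo $N$;
- $K=\min\{N,\;M^4\max P\}$.

We write $\mathbb E_p$ for the average over $p\in P$, and $\mathbb E_k$ for the average over $k\in\{0,\dots,K-1\}$. For $\gamma\in\mathbb Z_N$, put
$$D_p(\gamma)=\mathbb E_k\,e(k\gamma\bar p/N).$$

#### 1.2.2 The Estimate

**Theorem 2** *For every nonzero $\gamma\in\mathbb Z_N$, we have $\mathbb E_p|D_p(\gamma)|\le1/M$.*

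**Remarks and comparison to prior works.**

1. The points $k\bar p$, and the idea behind Theorem 2, come from the small-biased set of Ajtai, Iwaniec, Komlós, Pintz and Szemerédi [AIK⁺90]. Akavia uses such sets only through their bias, which corresponds to $|\mathbb E_pD_p(\gamma)|$. The simplification comes from keeping the absolute value *inside* the average. A single progression then isolates a given frequency.

2. The proof in [Aka10] searches through intervals of frequencies, estimating the energy in each. This needs sets that approximate long progressions, which are also the central tool of [Aka14]. In [Aka10] they are obtained by passing from small bias to discrepancy on rank 2 Bohr sets and then changing the modulus. The small-biased sets are cited, and the analysis of the search and the noise is taken from [Aka09]. Here Theorem 2 and two short lemmas replace this whole chain, including its cited parts.

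3. Merhi, Zhang, Iwen and Christlieb [MZIC19] give a deterministic $\ell_2/\ell_1$ algorithm for general $N$, which offers another route to the noiseless statement. They approximate off-grid samples of a Gaussian-filtered signal and pass them to a Chinese-remaindering algorithm in the line of [Iwe08]. Li and Nakos [LN20] treat $N$ a power of two, and find their queries by conditional expectations in $\mathrm{poly}(N)$ time. Both works obtain much better exponents than ours, by considerably longer arguments.

4. The other ingredients are also known. The scheme of dilating, isolating, locating and estimating is that of [GGI⁺02, HIKP12], and primes are used to separate frequencies in [Iwe08]. Lemma 4 is a closed form of the multiscale phase decoding of [CLW16, LN20]. Trimming is a classical device of robust statistics (see [LM21]). Our contribution is the way these pieces are combined.

### 1.3 Paper Organization

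Sect. 2 outlines the argument and Sect. 3 fixes notation. Theorem 2 is proved in Sect. 4 and Theorem 1 in Sect. 5. Sect. 6 justifies the two remarks following Theorem 1.

## 2 Proof Overview

Fix a significant frequency $\alpha$. Along the progression $y+k\bar p$, the character $\chi_\alpha$ turns by $\omega=\alpha\bar p/N$ of a revolution at each step. Undo this rotation and average $f$ along the progression. The result is $\widehat f(\alpha)\chi_\alpha(y)$ plus leakage from the other frequencies. By Theorem 2, some prime $p$ makes the leakage small for all $y$ at once. The phases at $y=0,1,2,4,\dots,2^n$ then determine $\alpha$.

We know neither $p$ nor $\omega$. However, the progression is short, so a rough guess of $\omega$ suffices, and we can try every prime with every guess. Wrong guesses only add candidates, which we then rank by estimating their coefficients. Noise is handled by erasing the few largest samples on each progression.

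## 3 Preliminaries

**Fourier transform.** Let $\chi_\alpha(x)=e(\alpha x/N)$, $\widehat f(\alpha)=\frac1N\sum_xf(x)\overline{\chi_\alpha(x)}$ and $\|f\|_2^2=\frac1N\sum_x|f(x)|^2$. Then $f=\sum_\alpha\widehat f(\alpha)\chi_\alpha$ and $\|f\|_2^2=\sum_\alpha|\widehat f(\alpha)|^2$. In particular,
$$\max_x|f(x)|\le L_1(\widehat f)\le\sqrt N\,\|f\|_2.$$

**Conventions.** For real $r$, let $\langle r\rangle\in[-\frac12,\frac12)$ be its representative modulo 1. Set $\arg0=0$, and break ties by index. Arithmetic, comparisons, rounding, $e(\cdot)$ and $\arg$ count as single operations.

**Standard facts.** We use the inequalities of Markov and Chebyshev, and the fact that the $j$-th prime is $O(j\log j)$. We also use Hoeffding's inequality [Hoe63]: the mean of $K$ independent variables in $[0,B]$ exceeds its expectation by $s$ or more with probability at most $\exp(-2Ks^2/B^2)$.

## 4 Analysis of the Explicit Construction

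We show that $D_p(\gamma)$ is small unless $p$ divides $\gamma$.

**Proof of Theorem 2.** If $K=N$, then every $D_p(\gamma)$ is zero. So assume $K=M^4\max P$.

Represent $\gamma$ and $r=\gamma\bar p\bmod N$ by nonzero integers of absolute value at most $N/2$. If $|r|<N/(2p)$, then $pr$ and $\gamma$ are congruent modulo $N$ and differ by less than $N$. Hence $pr=\gamma$, and $p$ divides $\gamma$. This happens for at most $n$ primes.

For every other $p\in P$, summing the geometric series gives
$$|D_p(\gamma)|\le\frac1{K|\sin(\pi r/N)|}\le\frac N{2K|r|}\le\frac pK\le\frac1{2M}.$$
Since always $|D_p(\gamma)|\le1$, we get $\mathbb E_p|D_p(\gamma)|\le\frac nm+\frac1{2M}=\frac1M$. ■

## 5 Finding the Significant Coefficients

### 5.1 The SFT Algorithm

Replace $t$ by $\min\{t,\sqrt N\}$, which preserves the promise on $f$. Put $M=\lceil100t/\tau\rceil$ and take $n,m,P,K$ from Sect. 1.2.1. The shifts and the guesses are
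$$Y=\{0,1,2,4,\dots,2^n\},\qquad \Omega=\Big\{\frac b{4KM}:b=0,\dots,4KM-1\Big\}.$$
For complex numbers $u=(u_y)_{y\in Y}$, let $\varphi_j=(\arg u_{2^j}-\arg u_0)/2\pi$ for $0\le j\le n$, and define
$$\mathsf{Decode}(u)=\operatorname{round}\Big(N\Big(\varphi_0+\sum_{j=1}^n2^{-j}\langle\varphi_j-2\varphi_{j-1}\rangle\Big)\Big)\bmod N.$$

**Algorithm 3 (SFT).** Input: $N,\tau,t$ and an oracle $f'$.

1. **Sample and trim.** For each $p\in P$ and $y\in Y$, read $g_{p,y}(k)=f'(y+k\bar p)$ for $0\le k<K$. Reset to zero the $\lfloor K/M\rfloor$ entries of $g_{p,y}$ of largest modulus. Write
$$U_{p,y}(\omega)=\mathbb E_k\,g_{p,y}(k)\,e(-k\omega).$$
2. **Decode.** For each $p\in P$ and $\omega\in\Omega$, add $\mathsf{Decode}\big((U_{p,y}(\omega))_{y\in Y}\big)$ to the set of candidates.
3. **Estimate.** For each candidate $\alpha$, compute $v(\alpha)=\mathbb E_p\,U_{p,0}(\alpha\bar p/N)$. Output the $\lceil40/\tau\rceil$ pairs $(\alpha,v(\alpha))$ with largest $|v(\alpha)|$, or all pairs if there are fewer.

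### 5.2 Proof of Theorem 1

The proof uses Theorem 2 and the two lemmas proved after it.

**Proof.** At most $n$ primes divide $N$, so $\max P=O(m\log m)$. Thus $m$, $K$, $|Y|$ and $|\Omega|$ are polynomial in $\log N$, $1/\tau$ and $t$. The same follows for the running time and the number of queries.

Scaling the oracle by a positive constant scales the output values and leaves the output frequencies unchanged. We may therefore assume $\|f\|_2=1$, so that $|f|\le t$. Put $\delta=t/M\le\tau/100$. The trimmed samples satisfy
$$\mathbb E_k\,|g_{p,y}(k)-f(y+k\bar p)|\le\nu\qquad\text{for all }p\in P,\ y\in Y.\tag{1}$$
Without noise this holds with $\nu=\delta$, since at most $K/M$ entries are erased. With noise it holds with $\nu=2\rho/5+\delta$, with probability $1-O(N^{-1/10})$, by Lemma 5. In both cases $\nu\le0.41\sqrt\tau$. From now on assume (1).

*The basic inequality.* For any $\alpha\in\mathbb Z_N$, Fourier inversion gives
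$$\mathbb E_k\,f(y+k\bar p)\,e(-k\alpha\bar p/N)=\sum_\beta\widehat f(\beta)\chi_\beta(y)D_p(\beta-\alpha).$$
The term $\beta=\alpha$ is $\widehat f(\alpha)\chi_\alpha(y)$. The other terms have total modulus
$$\Lambda_p(\alpha)=\sum_{\beta\ne\alpha}|\widehat f(\beta)|\,|D_p(\beta-\alpha)|,$$
and $\mathbb E_p\Lambda_p(\alpha)\le t/M=\delta$ by Theorem 2. On the left side, replace $\alpha\bar p/N$ by a real $\omega$, using $|f|\le t$. Then replace the values of $f$ by $g_{p,y}$, using (1). This yields
$$\big|U_{p,y}(\omega)-\widehat f(\alpha)\chi_\alpha(y)\big|\le\nu+\Lambda_p(\alpha)+2\pi Kt\,\big|\langle\omega-\alpha\bar p/N\rangle\big|.\tag{2}$$

*The values are accurate.* Take $y=0$ and $\omega=\alpha\bar p/N$ in (2), and average over $p$. For every $\alpha$ we get
$$|v(\alpha)-\widehat f(\alpha)|\le\nu+\delta.$$
This is at most $\tau/50$ without noise, and at most $0.42\rho$ with noise. In both cases it is at most $0.42\sqrt\tau$.

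*Every significant $\alpha$ is a candidate.* Choose $p$ with $\Lambda_p(\alpha)\le\delta$, and choose $\omega\in\Omega$ within $1/(8KM)$ of $\alpha\bar p/N$ modulo 1. For all $y\in Y$, the right side of (2) is then at most
$$\nu+2\delta\le0.43\sqrt\tau<|\widehat f(\alpha)|/2.$$
By Lemma 4, this pair $(p,\omega)$ decodes to $\alpha$.

*Every significant $\alpha$ is output.* We have $|v(\alpha)|\ge0.58\sqrt\tau$. So every $\beta$ with $|v(\beta)|\ge|v(\alpha)|$ has $|\widehat f(\beta)|\ge0.16\sqrt\tau$. By Parseval's identity there are fewer than $40/\tau$ such $\beta$, so Step 3 keeps $\alpha$. ■

We check that decoding tolerates any relative error below one half.

**Lemma 4** *Let $c\in\mathbb C$ and $\alpha\in\mathbb Z_N$. If $|u_y-c\chi_\alpha(y)|<|c|/2$ for all $y\in Y$, then $\mathsf{Decode}(u)=\alpha$.*

**Proof.** The angle between $u_y$ and $c\chi_\alpha(y)$ is less than $\arcsin\frac12=\pi/6$. Hence $\varphi_j\equiv2^j\alpha/N+\varepsilon_j\pmod1$ with $|\varepsilon_j|<1/6$. Since $|\varepsilon_j-2\varepsilon_{j-1}|<1/2$, we have the exact equality $\langle\varphi_j-2\varphi_{j-1}\rangle=\varepsilon_j-2\varepsilon_{j-1}$. The sum therefore telescopes:
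$$\varphi_0+\sum_{j=1}^n2^{-j}(\varepsilon_j-2\varepsilon_{j-1})=\varphi_0-\varepsilon_0+2^{-n}\varepsilon_n\equiv\frac\alpha N+2^{-n}\varepsilon_n\pmod1.$$
After multiplication by $N\le2^n$ the error is below $1/6$, and rounding removes it. ■

Finally, we bound the effect of the noise on the trimmed samples.

**Lemma 5** *Let $|f|\le t$, and let $f'=f+\eta$ for a $\tau/3$-random noise $\eta$. With probability $1-O(N^{-1/10})$, inequality (1) holds with $\nu=2\rho/5+t/M$.*

**Proof.** Let $Z_{p,y}=\mathbb E_k\min\{|\eta(y+k\bar p)|,\,3M\}$, and suppose $Z_{p,y}\le2\rho/5$. Then $Z_{p,y}\le1$, so at most $\lfloor K/M\rfloor$ samples on this progression have $|\eta|>M$. All the others have $|f'|\le t+M\le2M$.

Consequently, every sample that survives trimming has $|f'|\le2M$, and hence $|\eta|\le3M$. The survivors thus contribute at most $Z_{p,y}$ to the left side of (1). The erased samples contribute at most $t/M$.

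It remains to bound the probability that some $Z_{p,y}$ exceeds $2\rho/5$. The points of a progression are distinct, because $K\le N$ and $\bar p$ is invertible. So $Z_{p,y}$ is a mean of $K$ independent variables in $[0,3M]$, each of expectation at most $\tau/3$. Also $2\rho/5-\tau/3\ge\tau/15\ge3/M$.

If $K<N$, then $K\ge M^4m$. By Hoeffding's inequality, each progression fails with probability at most $\exp(-2K/M^4)\le\exp(-2m)$. There are $m(n+2)\le m^2\le\exp(m)$ progressions, so the total is at most $\exp(-m)\le1/N$.

If $K=N$, then all the $Z_{p,y}$ are the same variable. Its variance is at most $3M\cdot(\tau/3)/N\le101t/N\le101/\sqrt N$. For $\tau\ge N^{-1/5}$, Chebyshev's inequality bounds the failure probability by $O(\tau^{-2}N^{-1/2})=O(N^{-1/10})$. For $\tau<N^{-1/5}$, Markov's inequality bounds it by $(\tau/3)/(2\sqrt\tau/5)<N^{-1/10}$. ■

## 6 Conclusions

Deterministic and robust SFT over $\mathbb Z_N$ follows from a geometric sum, a telescoping sum and textbook tail bounds. We have not optimized the exponents. The two examples below explain the form of Theorem 1 and play no part in its proof.

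**A normalization is necessary.** Suppose the only promise is $L_1(\widehat f)\le1$, and let $\tau=1/2$. Let $S$ be the set of points that a deterministic algorithm reads when all answers are zero, and assume $|S|\le N/2$. For each $\alpha$, consider the function equal to $0$ on $S$ and to $N^{-1/2}\chi_\alpha$ elsewhere. It meets the promise, and $\alpha$ is $\frac12$-significant for it. The algorithm cannot distinguish these functions, so it must list all $N$ frequencies.

**Accuracy $O(\tau)$ under noise needs a restriction on $\tau$.** Fix $C\ge1$, and let $N\ge4$, $\tau=1/(CN)$, $t=2$ and $f\equiv1$. Let each $\eta(x)$ be $1$ with probability $\tau/3$, and $0$ otherwise. With probability at least $2/(9C)$, exactly one value is changed. The oracle is then itself a legal noiseless input, of norm at most 2. Frequency $0$ is significant for both it and $f$, and their coefficients there differ by $C\tau$. Hence no deterministic algorithm achieves accuracy $C\tau\|f\|_2/4$ for all $\tau$ with failure probability tending to zero as $N$ grows.
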